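# Choosing the Radius in Exact Clustering by Synchronization Is Undecidable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering by synchronization (SynC) moves every point toward its ε-neighbors by a sine rule and reports the groups that end up together. Jørgensen and Assent defined the exact outcome of this process for a given radius ε. The radius itself is chosen by trying a sequence of values, which may skip over clusterings. We ask whether this search can be made exact as well.

It cannot. For the dynamics in exact real arithmetic, it is undecidable whether some radius produces a prescribed clustering of a rational dataset. This holds for a fixed, very large number of points and dimensions, for one fixed target with five clusters, and with all points but one fixed. We also determine how intricate the dependence on ε can be. The intervals of constant clustering, listed from large radii to small, are well-ordered with order type below $\omega^\omega$. This bound is best possible when size and dimension are unrestricted. Neither undecidability nor infinitely many intervals can occur if the sine is replaced by the identity.

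## 1 INTRODUCTION

SynC [2] is a clustering method based on the Kuramoto model. Its sine coupling brings points arbitrarily close without making them coincide, so the original algorithm stops at a heuristic threshold. Jørgensen and Assent [9] observed that this can give the wrong clusters. They defined the clustering by the eventual behavior of the neighborhoods, and designed EGG-SynC to compute it for a given ε.

A second heuristic remains. To spare the user the choice of ε, SynC runs with increasing radii and keeps the result with the best score. An exact version of this search would consider every clustering that some radius produces. A dataset has only finitely many partitions, so one might expect the difficulty to be running time. We show that the list of attainable clusterings cannot be computed at all.

The cause is the effect that motivates [9]. A synchronizing group keeps a small positive spread. If its center is at distance $c$ from another point, the number of iterations before they touch can grow without bound as ε decreases to $c$. A radius can thus encode integers as waiting times. We build a dataset that reads several such integers and tests whether they solve a Diophantine equation.

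**Our contributions.** We prove that:

- it is undecidable whether some radius yields a prescribed exact clustering, even if only one point of a fixed high-dimensional dataset varies (Theorem 4.1);
- the intervals of radii with constant clustering are always well-ordered, from large to small, with type below $\omega^\omega$, and types of at least $\omega^k$ occur for every $k$ (Theorem 5.1);
- the number of these intervals is finite on the line but can be infinite in the plane (Theorem 5.1).

## 2 RELATED WORK

For DBSCAN [6] with a fixed density threshold, the result depends on ε only through the neighborhood graph of the input. Hence $O(n^2)$ radii cover all cases. Balcan et al. [1] tune families of clustering algorithms by bounding the number of parameter intervals with constant output. Our results show that SynC admits no such bound.

Replacing $\sin x$ by $x$ gives the Hegselmann–Krause model [8], which Chen [5] proposes as a clustering method. Its dependence on the radius is not monotone [10]. The closest work to our question is by Hegselmann [7], who gives an algorithm that lists the radii at which a one-dimensional run changes. In any dimension, this linear model freezes after $O(n^4)$ iterations [11]. Branching on every comparison with $\varepsilon^2$ therefore gives finitely many intervals, all computable for rational data. To our knowledge, the question has not been studied for SynC.

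We use two published theorems: Chazelle's energy bound for averaging systems [4], and the Davis–Putnam–Robinson–Matiyasevich theorem [12]. Richardson [14] derived undecidability results for expressions with sines from Diophantine equations, using periodicity to single out integers. SynC evaluates the sine only on $[-1,1]$, so our integers have to come from iteration counts. Cubic contraction of clusters is known from Gaussian blurring mean shift [3]. The analysis of our clock uses the standard reciprocal coordinate at a parabolic fixed point [13].

## 3 CLUSTERING BY SYNCHRONIZATION

A dataset $D$ is a list of $n$ points in $[0,1]^d$, with repetitions allowed. As in [9], the neighborhood $N_\varepsilon(p^t)$ consists of all $q$ with $\|q^t-p^t\|\le\varepsilon$, including $p$, and

$$p_i^{t+1}=p_i^t+\frac1{|N_\varepsilon(p^t)|}\sum_{q\in N_\varepsilon(p^t)}\sin(q_i^t-p_i^t).\tag{1}$$

Let $G_t$ be the neighborhood graph at time $t$. The rule commutes with translations, with permutations and reflections of coordinates, and with replacing every point by the same number of copies. We build our datasets around the origin and translate them into the unit cube at the end.

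Since $1/2\le\sin x/x\le1$ for $0<|x|\le1$, each new coordinate is a convex combination of the neighbors' coordinates, with all weights at least $1/(2n)$. In particular, a group without outside neighbors stays in its bounding box.

Chazelle's bound [4, Theorem 1.1 with $s=1$] implies the following. Let $n$ numbers in $[0,1]$ be averaged repeatedly along arbitrary undirected graphs with loops, with all edge weights at least $\gamma\in(0,1/2]$. Then the length of the longest edge, summed over all iterations, is at most $(3/\gamma)^{n-1}$. Applying this to each coordinate gives the next lemma.

**Lemma 3.1 (Few long edges).** *For every $\delta>0$ there is an integer $M=M(n,d,\delta)$ such that, for every ε, the graphs $G_0,G_1,\dots$ together have at most $M$ edges of length at least δ.*

Eventually, then, all edges are shorter than $\varepsilon/4$. From that time on, adjacency is transitive, and distances change by less than $\varepsilon/2$ per iteration. So $G_t$ is a fixed disjoint union of cliques. These cliques are the clusters of [9, Definition 4.1], and we write $\mathcal C(D,\varepsilon)$ for the resulting partition.

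Put $g(x)=x-\sin x$, so that $x^3/9\le g(x)\le x^3/6$ on $[0,1]$. If a component $K$ of $G_t$ is a clique with mean $\bar p$, then (1) becomes

$$p_i^{t+1}=\bar p_i+\mathbb E_{q\in K}\,g(p_i^t-q_i^t),\tag{2}$$

where $\mathbb E$ denotes an average. Such a *clique step* preserves the mean. In each coordinate it preserves strict order and increases no difference. If the values in a coordinate have width $w$, the new values lie within $w^3/6$ of the mean.

## 4 UNDECIDABILITY OF THE RADIUS SEARCH

**Theorem 4.1 (Radius search).** *For every computably enumerable set $U\subseteq\mathbb N$, there are a dimension $d$, a rational dataset $D_0$ in $[0,1]^d$, a computable sequence of rational points $q_N\in[0,1]^d$, and a fixed partition Π of the point indices into five parts, such that*

$$N\in U\iff \mathcal C(D_0\cup\{q_N\},\varepsilon)=\Pi\ \text{ for some }\varepsilon>0.$$

*If $N\in U$, an open interval of radii has this property.*

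Taking $U$ undecidable shows that no algorithm lists the attainable clusterings of a rational dataset. Nor can an algorithm compute the best attainable Rand index against given labels. Because of the open interval, restricting to rational radii does not help.

### 4.1 Gadgets

Let $c>0$ be a small rational, and put $r=c-c^{11}$ and $\xi=c^{27}$. Until the last step of the proof we consider only radii with

$$\varepsilon^2=c^2+\rho,\qquad 0\le\rho\le c^{12}.$$

For these radii, $c^{12}\le\varepsilon^2-r^2\le3c^{12}$.

The *signal coordinates* $z_1,\dots,z_k,y_0,y_1,y_2$ carry numbers. All other coordinates are *routing coordinates*, which control which groups meet and when. We identify a coordinate with its unit vector.

**Definition 4.2 (Gadget).** A gadget $A$ is a dataset depending on $c$, with size and dimension independent of $c$, and with all signal coordinates in $[-\xi,\xi]$. For all small enough $c$ and every ρ as above, it must have a *ready time* $\tau(A)\in\mathbb N\cup\{\infty\}$ such that, when $A$ is run alone:

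1. before time $\tau(A)$, the routing part of every point has norm at least $c^4$;
2. from time $\tau(A)$ on, every point has norm at most $c^8$, and in each routing coordinate the multiset of values is symmetric about 0.

A ready gadget is a clique. Its mean $v(A)$, the *value* of $A$, is constant and lies in the signal space. A gadget is *silent* in a signal coordinate if all its points are 0 there.

A single point with signal coordinates in $[-\xi,\xi]$ and no routing part is a gadget with ready time 0. We write $O$ for the origin and $O_y$ for the point $\xi y$. Reflecting signal coordinates of a gadget reflects its value and preserves its ready time.

We combine gadgets by three operations. In each of them, every copy of an argument gets its own routing coordinates, and $e,f$ are new routing coordinates. Sizes are adjusted by replicating points.

- **Avg$(A,B)$** consists of $A$ and $B$ with equal sizes, shifted by $-\frac r2e$ and $\frac r2e$. We call such a gadget an *average*.
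- **Sin$(A,B)$** consists of two copies of $A$ of size $2m$, shifted by $\pm\frac35re$, and two copies of $B$ of size $m$, shifted by $\pm\frac45rf$.
- **Wait$(A)$**, for an average $A$ of size $m$, consists of $A$ shifted by $-\frac c2e$, and $m$ points at $\frac c2e$.

Each result is silent in every coordinate in which all its arguments are silent.

**Lemma 4.3 (Averages and sines).** *Let $t_0=\max(\tau(A),\tau(B))$. Then $\mathrm{Avg}(A,B)$ and $\mathrm{Sin}(A,B)$ are gadgets with ready times $t_0+2$ and $t_0+3$. If $t_0<\infty$, the value of $\mathrm{Avg}(A,B)$ is $\frac12(v(A)+v(B))$. If in addition $B$ is silent in $y$, then*

$$v(\mathrm{Sin}(A,B))_y=\tfrac23v(A)_y-\tfrac1{15}\,\mathbb E_{p\in A}\sin p_y^{t_0}.\tag{3}$$

*See Appendix A for proof.*

Let $\eta_\Delta=\frac12g^{\circ(\Delta+2)}(r)$, where $g^{\circ j}$ is the $j$-th iterate of $g$. Since $(x/3)^3\le g(x)/3$ and $g(x)\le x^3$, for small $c$ and all $\Delta\ge0$ we have

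$$c^{1.1\cdot3^{\Delta+2}}\le\eta_\Delta\le c^{3^{\Delta+2}}.\tag{4}$$

**Lemma 4.4 (Probing an average).** *Let $A$ be an average. Let $q$ have norm $c$ and vanish in the routing coordinates of $A$.*

*(a) When $A$ is run alone, none of its points is within ε of $q$ before time $\tau(A)$.*

*(b) In that run, at time $\tau(A)+\Delta$, every $p\in A$ is within $\eta_\Delta^6$ of $v(A)$ in each signal coordinate, and*
$$\tfrac12\eta_\Delta^2<\|p-q\|^2-\|v(A)-q\|^2<2\eta_\Delta^2.$$

*(c) The clustering of $A\cup\{q\}$ is $\{A,\{q\}\}$ if and only if $A$ becomes ready and $\|v(A)-q\|\ge\varepsilon$. If $A$ becomes ready and $\|v(A)-q\|<\varepsilon$, there is a single cluster.*

*See Appendix B for proof.*

**Lemma 4.5 (Waiting).** *$\mathrm{Wait}(A)$ is a gadget, and it can become ready only if $A$ does. Suppose $A$ becomes ready, and put $\rho'=\rho-\|v(A)\|^2$.*

*(a) If $\mathrm{Wait}(A)$ becomes ready, it does so at time $\tau(A)+\Delta+2$ for some $\Delta\ge0$ with $\eta_\Delta^2<2\rho'$.*

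*(b) If $2\eta_\Delta^2\le\rho'\le\frac12\eta_{\Delta-1}^2$ for some $\Delta\ge1$, it becomes ready at time $\tau(A)+\Delta+2$.*

*See Appendix C for proof.*

Two derived operations will be useful.

**Delays.** By composing Avg$(\cdot,O)$ and Sin$(\cdot,O)$, we obtain for each $i\ge2$ a gadget $A^{+i}$ with ready time $\tau(A)+i$. Put $A^{+0}=A$.

**Linear combinations.** Let $\Gamma_1,\dots,\Gamma_s$ be diagonal integer matrices on the signal space. Each $2\Gamma_i$ is a nonempty sum of diagonal $\pm1$ matrices. Place the corresponding reflections of $A_i$ at the leaves of a complete binary tree of Avg operations of depth $h$, and fill the remaining leaves with $O$. The result is an average with

$$\text{value }\ \kappa\sum_i\Gamma_iv(A_i),\qquad\text{ready time }\ \max_i\tau(A_i)+2h,$$

where $\kappa=2^{1-h}$. We will use finitely many linear combinations, whose matrices do not depend on $h$ or $c$. We choose one depth $h$ that is large enough for all of them, and then one $c$ that is small enough for all gadgets. In the rest of Section 4, implied constants may depend on these choices, but not on ρ or $N$.

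### 4.2 A clock

For a gadget $B$ that is silent in $y$, define the *clock*

$$K_y(B)=\mathrm{Sin}(\mathrm{Sin}(B,O_y),O_y).$$

It becomes ready at time $\tau(B)+6$, and its *age* is the number of iterations since then. Let $\sigma_t$ be the average of $\sin p_y$ over the clock at age $t$. Define the *reading* $X_t=\sigma_{t+2}-\sigma_t$.

The readings decay doubly exponentially, but the age can be recovered from them by a rational function. Put

$$\alpha(S)=4S_2^4(S_2S_0^3-S_1^4),\qquad\beta(S)=S_2^5S_0^3-S_3S_1^7.$$

Both polynomials are homogeneous of degree 8.

**Lemma 4.6 (Clock).** *The sequences $\sigma_t$ and $X_t$ do not depend on $B$, $y$ or ρ. As $t\to\infty$:*

*(a) $c^{2.2\cdot3^{t+5}}\le X_t\le c^{2\cdot3^{t+5}}$. In particular, $X_{t+1}=o(X_t)$, $\eta_{t+4}=o(X_t)$ and $X_t=o(\eta_{t+3})$.*

*(b) For $S_i=\sin(\kappa X_{t+i})$, $0\le i\le3$, both $\alpha(S)$ and $\beta(S)$ are nonzero, and*
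$$\alpha(S)/\beta(S)=t+C+O(1/t)$$
*for a constant $C$.*

*See Appendix D for proof.*

### 4.3 Extracting integers from the radius

We define averages $B_1,\dots,B_{k+1}$, where $B_j$ is silent outside $z_1,\dots,z_{j-1}$. Start with $B_1=\mathrm{Avg}(O,O)$. Given $B_j$, put

$$W_j=\mathrm{Wait}(B_j),\qquad R^y_{j,i}=\mathrm{Sin}\big(K_y(B_j),W_j^{+i}\big),$$

for $i=0$ or $i\ge2$, and any signal coordinate $y$ other than $z_1,\dots,z_{j-1}$.

Suppose $W_j$ becomes ready at time $\tau(B_j)+\Delta_j+2$, and write $t_j=\Delta_j-4$. Lemma 4.5(a) gives $\eta_{\Delta_j}^2<2\rho$. By restricting to $\rho\le\rho_0$ for a small constant $\rho_0>0$, we may therefore assume that every $t_j$ exceeds any constant we like.

The two arguments of $R^y_{j,i}$ meet when the clock has age $t_j+i$. By (3),

$$15\big(v(R^y_{j,i})-v(R^y_{j,i+2})\big)_y=X_{t_j+i}.\tag{5}$$

Let $B_{j+1}$ be the linear combination of the gadgets $R^{z_l}_{l,0}$ and $R^{z_l}_{l,2}$, $l\le j$, that (5) provides with value

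$$v(B_{j+1})=\kappa\sum_{l\le j}X_{t_l}z_l.\tag{6}$$

It becomes ready exactly when $W_1,\dots,W_j$ all do. Thus $W_j$ compares its shrinking spread with the remainder

$$\rho_j=\rho-\kappa^2\sum_{l<j}X_{t_l}^2.$$

In effect, the dataset expands ρ greedily into squared readings.

**Lemma 4.7 (Every increasing tuple occurs).** *Let $t_1<\dots<t_k$ be integers, with $t_1$ sufficiently large. Let*

$$\rho=\kappa^2\sum_{j\le k}X_{t_j}^2+\rho^*,\qquad0\le\rho^*\le\tfrac12\kappa^2X_{t_k}^2.$$

*Then $W_1,\dots,W_k$ become ready with $\Delta_j=t_j+4$, and $\rho_{k+1}=\rho^*$.*

*Proof.* Suppose the claim holds for $W_1,\dots,W_{j-1}$. By Lemma 4.6(a),

$$2\eta_{t_j+4}^2\le\kappa^2X_{t_j}^2\le\rho_j\le2\kappa^2X_{t_j}^2\le\tfrac12\eta_{t_j+3}^2.$$

Lemma 4.5(b) now gives the claim for $W_j$. □

### 4.4 Evaluating a Diophantine test

By [12], there is an integer polynomial $P(x_0,\dots,x_m)$, of degree at most $\mu$ for some $\mu\ge1$, such that $N\in U$ if and only if $P$ has an integer zero with $x_0=N$. Put $k=3(m+1)$. For $T\in\mathbb R^k$, define $x(T)$ by

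$$x_i(T)=T_{3i+1}-2T_{3i+2}+T_{3i+3}.$$

Adding one constant to all $T_j$ does not change $x(T)$. Every integer vector equals $x(T)$ for some strictly increasing integer tuple $T$. With $x=x(T)$, let

$$\Phi_N(T)=(x_0-N)^2+P(x)^2+(1+\|x\|^2)^{2\mu}\sum_{j\le k}T_j^{-2}-\tfrac14.\tag{7}$$

The third term ensures that $\Phi_N$ can be negative only when the clock errors are harmless.

The polynomials $b(N)=(3N^2-3,\ 6N,\ 4N^2+4)$ form a basis of the quadratics in $N$. Hence

$$\Phi_N=\sum_{l=0}^2b_l(N)\Phi^{(l)},$$

where the $\Phi^{(l)}$ are Laurent polynomials in $T$ with rational coefficients, independent of $N$. The variable point of our dataset is

$$q_N=\frac{c}{5(N^2+1)}\sum_{l=0}^2b_l(N)\,y_l,$$

which has norm exactly $c$.

Take variables $S_{j,i}$ for $1\le j\le k$ and $0\le i\le3$, and substitute $T_j=\alpha(S_j)/\beta(S_j)$. For positive integers $a$ and λ, put

$$\Lambda=\lambda\,S_{1,0}\prod_{j\le k}\big(\alpha(S_j)\beta(S_j)\big)^{2a}.$$

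If $a$ is large enough, each $\Lambda\Phi^{(l)}$ is a homogeneous polynomial of odd degree. A product of an odd number of sines is a rational combination of sines of signed sums. So, for $S_{j,i}=\sin\theta_{j,i}$ and a suitable λ,

$$\Lambda\Phi^{(l)}=\sum_\nu a_{l,\nu}\sin(\nu\cdot\theta),\tag{8}$$

with finitely many nonzero integer vectors ν and integer coefficients $a_{l,\nu}$.

We evaluate (8) at $\theta_{j,i}=\kappa X_{t_j+2+i}$. By Lemma 4.6, we then have $\Lambda>0$ and

$$T_j=t_j+2+C+O(1/t_j).\tag{9}$$

By (5), there is a linear combination $L_{l,\nu}$ of the gadgets $R^{y_l}_{j,i}$, $j\le k$, $2\le i\le7$, with value $(\nu\cdot\theta)y_l$. Put

$$H_{l,\nu}=\mathrm{Sin}\big(L_{l,\nu},W_{k+1}^{+3}\big).$$

Suppose all the $W_j$ become ready, and write $\Delta=\Delta_{k+1}$. The gadget $R^y_{j,i}$ is ready at time $\tau(W_j)+i+3$, so $\tau(L_{l,\nu})\le\tau(B_{k+1})+5$. The gadget $W_{k+1}^{+3}$ is ready at time $\tau(B_{k+1})+\Delta+5$, which is at least Δ iterations later. Lemma 4.4(b) and (3) therefore give

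$$\big(10\,v(L_{l,\nu})-15\,v(H_{l,\nu})\big)_{y_l}=\sin(\nu\cdot\theta)+O(\eta_\Delta^6).$$

Let $Z$ be the linear combination that contains the terms used in $B_{k+1}$, together with these expressions multiplied by $a_{l,\nu}$. It becomes ready exactly when $W_1,\dots,W_{k+1}$ all do. Its $z$-coordinates are then those of $v(B_{k+1})$, and its $y$-coordinates are $F+O(\eta_\Delta^6)$, where

$$F=\kappa\Lambda\sum_l\Phi^{(l)}(T)\,y_l,\qquad q_N\cdot F=\frac{c\kappa\Lambda}{5(N^2+1)}\,\Phi_N(T).\tag{10}$$

Lemma 4.5(a) gives $\rho_{k+1}>\eta_\Delta^2/2$, so the error term is absorbed by $\rho_{k+1}$. For small $\rho_0$ and every $N$,

$$\|v(Z)-q_N\|^2-\varepsilon^2=\|F\|^2-2\,q_N\cdot F-\vartheta\rho_{k+1}\qquad\text{for some }\vartheta\in[\tfrac12,2].\tag{11}$$

### 4.5 The full reduction

*Proof of Theorem 4.1.* Call $\rho\in[0,\rho_0]$ *good for $N$* if $Z\cup\{q_N\}$ has the clustering $\{Z,\{q_N\}\}$. By Lemma 4.4(c), this means that $Z$ becomes ready and (11) is nonnegative.

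**A solution gives good radii.** Let $x$ be an integer zero of $P$ with $x_0=N$. Choose integers $t_1<\dots<t_k$ with $x(t)=x$, and add the same large integer to all of them. By (7) and (9), $\Phi_N(T)$ tends to $-1/4$ as this integer grows. Fix it so large that $q_N\cdot F<0$.

Next choose Δ large with $\eta_{\Delta-1}^2\le\min(\kappa^2X_{t_k}^2,|q_N\cdot F|)$. Take any

$$\rho^*\in[2\eta_\Delta^2,\tfrac12\eta_{\Delta-1}^2],$$

and define ρ as in Lemma 4.7. By Lemmas 4.7 and 4.5(b), all the $W_j$ become ready. The right side of (11) is at least $2|q_N\cdot F|-2\rho^*>0$. We obtain intervals of good values of ρ arbitrarily close to 0.

**A good radius gives a solution.** Let ρ be good for $N$, and put $\hat x=x(T)$. Let $t_{\min}$ and $t_{\max}$ be the extremes of $t_1,\dots,t_k$. By (11), $2q_N\cdot F<\|F\|^2$. By (10), this says

$$\Phi_N(T)<(N^2+1)\,\zeta,\qquad\text{where }\ \zeta=\frac{5\kappa}{2c}\,\Lambda\sum_l\Phi^{(l)}(T)^2.$$

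We have $\Lambda=O(X_{t_{\max}})$, while $\hat x$ and the $\Phi^{(l)}(T)$ are bounded by polynomials in $t_{\max}$. So $\zeta(1+\hat x_0^2)$ is as small as we like once $\rho_0$ is small, independently of $N$. Using $N^2\le2(\hat x_0-N)^2+2\hat x_0^2$, we get

$$0.9\,(\hat x_0-N)^2+P(\hat x)^2+(1+\|\hat x\|^2)^{2\mu}\sum_jT_j^{-2}\le0.3.$$

It follows that

$$|\hat x_0-N|\le0.6,\qquad|P(\hat x)|\le0.6,\qquad(1+\|\hat x\|^2)^\mu\le2t_{\min}.$$

By (9), $\hat x$ is within $O(1/t_{\min})$ of the integer vector $x=x(t)$. The third inequality bounds the gradient of $P$ by $O(t_{\min}^{1/2})$ near $\hat x$. Hence $|P(x)-P(\hat x)|=O(t_{\min}^{-1/2})$. For small $\rho_0$, the integers $x_0-N$ and $P(x)$ both have absolute value below 1. They vanish, and $N\in U$.

**Excluding all other radii.** Fix a rational $c'$ with $c<c'\le\sqrt{c^2+\rho_0}$. On a new coordinate axis, add points $p_1,p_2,p_3,p_4$ at

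$$-\tfrac14,\quad-\tfrac14+c,\quad\tfrac14,\quad\tfrac14+c'.$$

Let $D_0=Z\cup\{p_1,p_2,p_3,p_4\}$ and

$$\Pi=\big\{Z,\ \{q_N\},\ \{p_1,p_2\},\ \{p_3\},\ \{p_4\}\big\}.$$

For $\varepsilon<1/5$, the two pairs and $Z\cup\{q_N\}$ stay in their bounding boxes and never interact. The pairs are clustered as in Π exactly when $c\le\varepsilon<c'$. So Π occurs exactly for the good radii in this range.

For $\varepsilon\ge1/5$, five clusters would give five points that are pairwise more than $1/5$ apart. They would lie in a box with one side of length at most $1/2+2c$ and all other sides at most $2c$. This is impossible for small $c$.

Translating by $(\frac12,\dots,\frac12)$ places all points in the unit cube. □

## 5 THE SEQUENCE OF CLUSTERINGS

A *plateau* of $D$ is a maximal interval of radii, possibly a single radius, on which $\mathcal C(D,\varepsilon)$ is constant. We order plateaus from large radii to small. Order type $\omega$ describes one infinite sequence of plateaus, and order type $\omega^k$ describes $k$ nested levels of such sequences.

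**Theorem 5.1 (Order of the plateaus).**

*(a) The plateaus of every dataset are well-ordered, with order type less than $\omega^\omega$.*

*(b) For every $k$, some rational dataset, with size and dimension depending on $k$, has order type at least $\omega^k$.*

*(c) For $d=1$ there are finitely many plateaus. For $d=2$ there can be infinitely many.*

*Proof.* (a) We may assume that the points are not all equal. Let δ be the least positive distance in $D$. For $\varepsilon<\delta$ nothing moves. For $\varepsilon\ge\delta$, list each time $t$ once for every edge of $G_t$ of length at least δ, in nondecreasing order. By Lemma 3.1, we can pad this list with the symbol ω to a word of fixed length $M$.

Suppose that $\delta\le\varepsilon<\varepsilon'$ have graph sequences that first differ at time $t$. The positions agree through time $t$, and $\varepsilon'$ then has additional edges, all longer than δ. So the word of $\varepsilon'$ is lexicographically smaller.

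Consequently, the radii with a given graph sequence form an interval, and these intervals embed in order into $(\omega+1)^M$. Every plateau is a union of consecutive such intervals, possibly together with $(0,\delta)$. The order type is therefore less than $\omega^{M+1}$.

(b) Take $B_{k+1}\cup\{cy_0\}$, and radii as in Lemma 4.7. By (6),

$$\|v(B_{k+1})-cy_0\|^2=\varepsilon^2-\rho^*.$$

By Lemma 4.4(c), there are two clusters for $\rho^*=0$ and one cluster for all small $\rho^*>0$. So distinct radii with $\rho^*=0$ lie on distinct plateaus. Since $X_{t+1}=o(X_t)$, these radii decrease strictly with the lexicographic order of the tuples $t_1<\dots<t_k$. That order has type $\omega^k$.

(c) Let $d=1$ and $\varepsilon\ge\delta$. By Lemma 3.1, there is a time, bounded independently of ε, at which all edges are shorter than $\delta/2$. The components are then cliques. They span intervals that are more than ε apart and can only shrink, so the graph never changes again. There are thus finitely many graph sequences, each belonging to an interval of radii.

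For $d=2$, take the following four points, with $c$ small:

$$\pm(c^6,c^2),\qquad o=(c,0),\qquad s=(5c/18,\ 0.999c).$$

While the first two points have no other neighbors, they lie at $\pm(u_t,w_t)$, and each coordinate evolves by $x\mapsto g(2x)/2$. Hence $0<u_t\le c^{6\cdot3^t}\le w_t^2$. Their distances $d_t^\pm$ from $o$ satisfy

$$(d_t^\pm)^2=c^2\pm2cu_t+u_t^2+w_t^2,$$

so $c<d_{t+1}^+<d_t^-<d_t^+=c+O(c^3)$. The point $s$ is farther than $1.0005c$ from $(x,0)$ for each $x\in\{0,c/3,c/2,c\}$.

If $\varepsilon=d_t^+$, both points meet $o$ at time $t$. The three points then stay within $O(c^2)$ of $(c/3,0)$, and $s$ remains alone.

If $\varepsilon=d_t^-$, only one of them meets $o$. Up to $O(c^2)$, the three points move to $(0,0)$, $(c/3,0)$ and $(c/2,0)$, and then to $(5c/18,0)$. There they are all neighbors of $s$. The number of clusters therefore alternates between two and one infinitely often. □

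## 6 CONCLUSION

The definition of [9] assigns an exact clustering to every radius, but no algorithm can determine which clusterings arise. The dependence on the radius is nevertheless well-ordered, with $\omega^\omega$ as the sharp bound over all datasets.

These are worst-case statements about exact arithmetic. The construction uses repeated points, exactly prescribed distances, and a very large dimension. It makes no claim about floating-point runs, or about optimizing the particular description-length score of [2]. Whether the radius search is undecidable in the plane remains open.

## A PROOF OF LEMMA 4.3

In Appendices A–C, implied constants depend on the size and dimension of the gadget, but not on $c$, ρ or time.

*Proof.* Call the shifted copies *blocks*. In either construction, the shifts of an $A$-block and a $B$-block are at distance $r$. Blocks have disjoint routing coordinates. If one of two such blocks is not ready, the squared distance between any of their points is at least $r^2+c^8>\varepsilon^2$. If both are ready, it is at most $r^2+4c^{16}<\varepsilon^2$.

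In Sin, the two $A$-blocks are at least $6r/5>\varepsilon$ apart, and the two $B$-blocks at least $8r/5$. So in both constructions the blocks evolve independently until time $t_0$. At that time every $A$-block becomes completely adjacent to every $B$-block. Until then, the shifts guarantee condition 1 of Definition 4.2.

**Avg.** From time $t_0$ on, the gadget is a clique, which gives its value. At time $t_0+j$, the $e$-coordinates are $\pm\frac12g^{\circ j}(r)$. These have order $c^3$ for $j=1$ and are $O(c^9)$ for $j\ge2$. Every other routing coordinate starts symmetric, with width at most $2c^8$. By (2), it stays symmetric and is $O(c^{24})$ after one step. The ready time is thus $t_0+2$.

**Sin.** At time $t_0$, points in $A$-blocks have $4m$ neighbors, and points in $B$-blocks have $5m$. After one step, the $(e,f)$-coordinates of the blocks are

$$\big(\pm(\tfrac35r-\tfrac12\sin\tfrac35r),\,0\big)\qquad\text{and}\qquad\big(0,\,\pm(\tfrac45r-\tfrac45\sin\tfrac45r)\big).$$

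The nonzero entries are $\pm0.3c$ and $\pm0.16c$, up to $O(c^3)$. So the gadget is now a clique. By (2), these entries have order $c^3$ at time $t_0+2$ and are $O(c^9)$ afterward.

At time $t_0$, an old routing coordinate is symmetric on one block and zero on the others. Because the sine is odd, this is still true at time $t_0+1$. Clique steps then preserve symmetry and shrink the width as before. The ready time is thus $t_0+3$.

Only the step at time $t_0$ can change the mean. In that step, the contributions of pairs within a block cancel. Each of the $8m^2$ pairs with $p$ in an $A$-block and $q$ in a $B$-block changes the sum of the $y$-coordinates by

$$\frac{\sin(q_y-p_y)}{4m}+\frac{\sin(p_y-q_y)}{5m}=-\frac{\sin(p_y-q_y)}{20m}.$$

Setting $q_y=0$ and dividing by the total size $6m$ gives (3). □

## B PROOF OF LEMMA 4.4

*Proof.* (a) Before time $\tau(A)$, we have $\|p-q\|^2\ge c^2+c^8-O(c\xi)>\varepsilon^2$.

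(b) Let $e$ be the coordinate of the outermost Avg operation. At time $\tau(A)+\Delta$, the gadget has made $\Delta+2$ clique steps, so $p_e=\pm\eta_\Delta$. By (4), every other coordinate has width at most

$$(2c^8)^{3^{\Delta+2}}\le c^{7\cdot3^{\Delta+2}}\le\eta_\Delta^6.$$

Since $v(A)-q$ is orthogonal to $e$,

$$\|p-q\|^2=\|v(A)-q\|^2+\eta_\Delta^2+O(\eta_\Delta^6).$$

(c) If $A$ never becomes ready, its two blocks never touch each other, and by (a) they never touch $q$. So $A$ is not a cluster.

If $A$ becomes ready and $\|v(A)-q\|\ge\varepsilon$, then (a) and (b) show that $q$ never has another neighbor.

If $A$ becomes ready and $\|v(A)-q\|<\varepsilon$, then (b) forces a first contact. At that time $A$ is a clique within $c^8$ of the origin. By (1), one step later all points, including $q$, are within $O(c^3)$ of the segment from 0 to $q/2$. They form a single clique. □

## C PROOF OF LEMMA 4.5

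*Proof.* Until their first contact with $A$, the $m$ new points stay at position $ce$ relative to $A$. Apply Lemma 4.4(a,b) with $q=ce$, for which $\|v(A)-q\|^2=c^2+\|v(A)\|^2$.

If there is no contact, the ready time is ∞. A first contact can occur only at a time $\tau(A)+\Delta$ with $\eta_\Delta^2<2\rho'$. Under the hypothesis of (b), it occurs at the stated Δ and involves every point of $A$.

If every point of $A$ is involved, the gadget is a clique. The argument for Avg, with $c$ in place of $r$, shows that it is ready two steps later.

Otherwise, a fraction $\varphi\in[1/m,1-1/m]$ of $A$ is involved. After one step, the $e$-coordinates of the uninvolved points, the involved points and the new points are respectively

$$-\frac c2,\qquad-\frac{g(c)}2,\qquad\frac c2-\frac{\varphi}{1+\varphi}\sin c.$$

All three exceed $c^4$ in absolute value. Their range is $c-\Omega(c)$, and all other coordinates are $O(c^8)$, so the gadget is now a clique. Its mean $e$-coordinate is

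$$-\frac{\varphi(1-\varphi)}{4(1+\varphi)}\sin c,$$

which has absolute value $\Omega(c)$. By (2), all later $e$-coordinates are within $O(c^3)$ of this mean. Condition 1 of Definition 4.2 therefore holds forever, and the ready time is ∞. □

## D PROOF OF LEMMA 4.6

*Proof.* We follow the $y$-coordinate. By Appendix A, the sequence of graphs on the relevant blocks is the same for all $B$ and ρ, and hence so is the evolution of this coordinate.

In the next two paragraphs, all values are given up to $O(\xi^3)$. When the blocks of the inner Sin meet, two thirds of its points move from 0 to $0.5\xi$, and the rest move from ξ to $0.2\xi$. Two clique steps bring both groups to $0.4\xi$, preserving their strict order.

When the blocks of the outer Sin meet, these two groups move to $0.7\xi$. Their strict order is again preserved, because (1) is strictly increasing in $p_y$ for a fixed neighborhood. The new points move to $0.52\xi$.

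From this time on, which is age $-2$, the clock is a clique with three $y$-values. From largest to smallest, they carry the fractions $4/9$, $2/9$ and $1/3$ of the points. Their mean $s\in(0,\xi)$ is constant. Let $a_t$ and $b_t$ be the upper and lower gaps, and let $\ell_t=a_t+b_t$. By (2),

$$\begin{aligned}a_{t+1}&=\tfrac23g(a_t)+\tfrac13\big(g(\ell_t)-g(b_t)\big),\\ b_{t+1}&=\tfrac59g(b_t)+\tfrac49\big(g(\ell_t)-g(a_t)\big).\end{aligned}\tag{12}$$

**(a)** Adding these equations gives $\ell_t^3/16\le\ell_{t+1}\le\ell_t^3$. Since $\ell_{-2}=0.18\xi+O(\xi^3)$ and $\xi=c^{27}$, for small $c$ we have

$$c^{1.05\cdot3^{t+5}}\le\ell_t\le c^{3^{t+5}}.$$

Now fix $c$ and let $t\to\infty$. The variance of the $y$-values is

$$V_t=\tfrac2{81}\big(10a_t^2+12a_tb_t+9b_t^2\big)=\Theta(\ell_t^2).$$

Taylor expansion at $s$ gives $\sigma_t=\sin s-\frac12V_t\sin s+O(\ell_t^3)$. Therefore

$$X_t=\tfrac12V_t\sin s\,\big(1+O(\ell_t)\big).\tag{13}$$

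This gives the bounds on $X_t$, and (4) gives the comparisons with η.

**(b)** For $0\le x'<x\le\ell_t$, integrating $1-\cos$ gives

$$g(x)-g(x')=\tfrac16(x^3-x'^3)\big(1+O(\ell_t^2)\big).$$

So, up to factors $1+O(\ell_t^2)$, equations (12) read

$$6a_{t+1}=a_t^3+a_tb_t\ell_t,\qquad6b_{t+1}=b_t^3+\tfrac43a_tb_t\ell_t.\tag{14}$$

For $u_t=a_t/b_t$, this gives $u_{t+1}=\psi(u_t)(1+O(\ell_t^2))$, where

$$\frac1{\psi(u)}=\frac1u+\frac13\cdot\frac{1+u}{1+u+u^2}.$$

Since $\sum\ell_t^2<\infty$, the sequence $1/u_t$ is bounded away from 0 and is $O(t)$. Its increments are then eventually bounded below by a positive constant, so $u_t=\Theta(1/t)$. The increments are consequently $\frac13+O(t^{-2})$, and

$$3/u_t=t+C_1+O(1/t).\tag{15}$$

Substituting (14) into the formula for the variance shows that $V_{t+1}/V_t^3$ is a constant multiple of $I(u_t)(1+O(\ell_t^2))$, where

$$I(u)=\frac{9+36u+78u^2+96u^3+78u^4+36u^5+10u^6}{9\big(1+\frac43u+\frac{10}9u^2\big)^3}=1-\tfrac{16}{27}u^3+O(u^4).$$

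Because $\psi(u)=u-\frac13u^2+O(u^3)$, the rational function $J(u)=I(\psi(u))/I(u)-1$ satisfies

$$J(u)=\tfrac{16}{27}u^4+O(u^5),\qquad\frac{J(\psi(u))}{J(u)}=1-\tfrac43u+O(u^2).$$

Its Laurent expansion at 0 therefore gives

$$\frac{4J(u)}{J(u)-J(\psi(u))}=\frac3u+C_2+O(u).\tag{16}$$

Finally, by (13), $S_i$ is a fixed constant multiple of $V_{t+i}(1+O(\ell_t))$. Hence

$$\begin{aligned}J_0&:=\frac{S_2S_0^3}{S_1^4}-1=J(u_t)+O(\ell_t),\\ J_1&:=\frac{S_3S_1^3}{S_2^4}-1=J(\psi(u_t))+O(\ell_t).\end{aligned}$$

The errors are doubly exponentially small, while $J_0=\Theta(t^{-4})$ and $J_0-J_1=\Theta(t^{-5})$. Since

$$\alpha(S)=4J_0\,S_1^4S_2^4,\qquad\beta(S)=(J_0-J_1)\,S_1^4S_2^4,$$

both are nonzero for large $t$. Equations (15) and (16) give $\alpha(S)/\beta(S)=t+C_1+C_2+O(1/t)$. □
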